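# The Price of a Single Threshold in Bayesian Change Detection for Statistically Periodic Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian quickest change detection is studied for independent and periodically identically distributed (i.p.i.d.) processes of period $T$. The single-threshold Shiryaev rule is known to be first-order asymptotically optimal for these processes. It is shown that, under a geometric prior, its average delay exceeds the minimum by at most $T-1$ samples. The bound holds at every probability of false alarm and needs no moment condition. The constant $T-1$ cannot be reduced, even as the probability of false alarm goes to zero. This disproves a conjecture of Banerjee, Gurram, and Whipps that a single threshold loses only at high false alarm probabilities. For every prior of finite entropy and unbounded support, a single threshold is shown to be asymptotically optimal up to an explicit additive constant, and a rule with deterministic time-varying thresholds is shown to be optimal up to a vanishing term. An example shows that the entropy condition cannot be dropped from the single-threshold result.

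## I. Introduction

A Bayesian change detection procedure observes a process whose law changes at a random time. It seeks the smallest average delay subject to a bound $\alpha$ on the probability of false alarm. For i.i.d. data and a geometric prior, Shiryaev [1] proved that it is optimal to compare the posterior probability of a change with a constant. Outside that setting, two kinds of results are available. Exact solutions use thresholds that depend on a state variable, as in Yakir's work on Markov chains [2]. Asymptotic results show that the delay of the constant-threshold rule is $1+o(1)$ times the minimum as $\alpha\to0$ [3], [4]. Fuh and Tartakovsky [5] also give a higher-order expansion of the delay of this rule for hidden Markov models with a geometric prior, but their optimality statement is of first order.

Banerjee, Gurram, and Whipps [6] introduced i.p.i.d. processes and obtained results of both kinds. The optimal rule for a geometric prior uses a periodic sequence of thresholds. A single threshold is first-order optimal when the prior has a tail exponent and the log-likelihood ratios have finite second moments. Their simulations found no gap between the two rules in the classical Shiryaev formulation. They conjectured that a gap can occur, but only at high probabilities of false alarm [6, Sec. IV-D].

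First-order optimality allows an excess delay of size $o(|\log\alpha|)$. In this paper, we replace it by additive bounds.

1. *Geometric priors:* The excess delay of a single threshold is at most $T-1$ at every $\alpha$ (Theorem 4.1). For $T=1$ this is Shiryaev's theorem.
2. *Sharpness:* The constant $T-1$ is best possible, even in the limit $\alpha\to0$ (Theorem 4.2). For Gaussian shifts that are nonzero in every slot, the gap persists in this limit unless all slots have the same signal-to-noise ratio (Theorem 4.3).
3. *General priors:* If the prior has finite entropy, the rule of [6] is within an explicit constant of the optimum as $\alpha\to0$. No tail exponent or moment condition is needed. If the hazard rate converges, a calibrated single threshold loses at most $T-1+o(1)$ (Theorem 5.1).
4. *Removing the loss:* For the same priors, suitable deterministic thresholds attain the optimum up to $o(1)$ (Theorem 5.2).

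The model is given in Section II. In Section III, we express the regret of a stopping rule through the gain from continuing, using standard optimal stopping theory [7]. The index introduced there is a ratio of the kind used by Gittins [8]; see [9] for related problems with linear costs. The idea of reaching $o(1)$ accuracy with constants taken from a one-sided testing problem goes back to Lorden [10]. The main new step is a comparison between the slots of a period, which gives the bound $T-1$ in Section IV. General priors are treated in Section V.

## II. Mathematical Model

*Definition 1 ([6]):* A process $\{Y_n\}_{n\ge1}$ is i.p.i.d. with law $(f_1,\dots,f_T)$ if its terms are independent and $Y_n$ has density $f_n$, where $f_{n+T}=f_n$.

Let $\{f_n\}$ and $\{g_n\}$ be $T$-periodic sequences of densities with respect to a $\sigma$-finite measure. Given the change point $\nu\ge1$, the observations are independent, with $Y_n\sim f_n$ for $n<\nu$ and $Y_n\sim g_n$ for $n\geq\nu$. We assume throughout that $g_i\ll f_i$ for every $i$ and that $g_i\ne f_i$ for some $i$. Put

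$$L_n=\frac{g_n(Y_n)}{f_n(Y_n)},\qquad B=\prod_{i=1}^T\int\sqrt{f_ig_i}\in(0,1),\qquad \gamma_*=\frac{1-B}{T}.$$

For the prior, write

$$\pi_n=\mathsf P(\nu=n),\quad \Gamma_n=\mathsf P(\nu>n),\quad h_n=\frac{\pi_n}{\Gamma_{n-1}},\quad H_n=\sum_{k>n}\pi_k\log\frac1{\pi_k}.$$

We assume that $\Gamma_n>0$ for all $n$. Here $h_n$ is the hazard rate and $H_0$ is the entropy. The geometric prior has $h_n\equiv\rho$.

The symbols $\mathsf P$ and $\mathsf E$ refer to the joint law of $\nu$ and the data. Under $\mathsf P^f$ all observations have their pre-change densities, and under $\mathsf P^g$ all have their post-change densities. Congruences are modulo $T$.

### A. Classical Shiryaev Formulation

A rule is a stopping time with values in $\{0,1,\dots,\infty\}$, and it may use independent randomization. Define

$$\mathrm{ADD}(\tau)=\mathsf E(\tau-\nu)^+,\qquad \mathrm{PFA}(\tau)=\mathsf P(\tau<\nu),$$

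$$\mathbf C_\alpha=\{\tau:\mathrm{PFA}(\tau)\le\alpha\},\qquad \mathrm{ADD}^*(\alpha)=\inf_{\tau\in\mathbf C_\alpha}\mathrm{ADD}(\tau).$$

Let $p_n=\mathsf P(\nu\le n\mid Y_1,\dots,Y_n)$. By Bayes' formula, the odds $R_n=p_n/(1-p_n)$ satisfy $R_0=0$ and

$$R_n=\frac1{\Gamma_n}\sum_{k=1}^n\pi_kL_k\cdots L_n=\frac{R_{n-1}+h_n}{1-h_n}\,L_n. \tag{1}$$

### B. Threshold Rules

Let $c=(c_n)$ be a sequence in $[\gamma_*,1]$. For $A\ge0$, put

$$\tau_A^+=\inf\{n\ge1:R_n>Ac_n\},\qquad \tau_A^-=\inf\{n\ge1:R_n\ge Ac_n\}.$$

A *$c$-rule of level $A$* chooses between $\tau_A^+$ and $\tau_A^-$ by an initial, possibly degenerate, coin toss. The toss matters only when $R_n$ has atoms.

A *single-threshold rule* is a $c$-rule with $c$ constant. Unless stated otherwise, we then take $c\equiv1$. The periodic-Shiryaev rule of [6] is $\tau_{ps}=\inf\{n:p_n>1-\alpha\}$, which is the rule $\tau_A^+$ with $A=(1-\alpha)/\alpha$. The price of a single threshold is

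$$\Delta(\alpha)=\inf\{\mathrm{ADD}(\tau):\tau\in\mathbf C_\alpha\text{ is a single-threshold rule}\}-\mathrm{ADD}^*(\alpha).$$

**Lemma 2.1:** There is a constant $C$, depending only on $T$ and $B$, with the following properties.

(a) For $n\geq0$ and $x\ge0$, the first $t\ge1$ with $L_{n+1}\cdots L_{n+t}>e^x$ has $\mathsf P^g$-mean at most $C(1+x)$.

(b) Let $A\ge1$ and $\tau\le\inf\{m:R_m>A\}$. Then $\tau<\infty$ a.s., $\mathrm{ADD}(\tau)\le C(1+\log A+H_0)$, and

$$\mathsf E(\tau-\max\{\nu,n\})^+\le C(2A\Gamma_n+H_n),\qquad n\ge1.$$

**Lemma 2.2:** Fix $c$. For each $\alpha\in(0,1)$, either some $c$-rule of positive level has $\mathrm{PFA}=\alpha$, or $\tau_0^+$ lies in $\mathbf C_\alpha$ and has zero delay. As $\alpha\to0$, the levels of all $c$-rules in $\mathbf C_\alpha$ tend to infinity.

*Proof:* Both lemmas are proved in the appendix.

## III. Regret of a Stopping Rule

For $\lambda\ge0$, define

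$$J_\lambda(\tau)=\mathrm{ADD}(\tau)+\lambda\,\mathrm{PFA}(\tau),\qquad \mathrm{Reg}_\lambda(\tau)=J_\lambda(\tau)-\inf_{\tau'}J_\lambda(\tau').$$

Let $\mathcal S_n$ be the set of bounded rules $\sigma\ge n+1$ that use only $Y_{n+1},Y_{n+2},\dots$ and fresh randomization. For $\sigma\in\mathcal S_n$, put

$$t_n(\sigma)=\mathsf E^g[\sigma-n],\qquad w_n(\sigma)=\mathsf E[(\sigma-\nu)^+\mid\nu>n],$$

$$u_n(\sigma)=\mathsf P(\sigma\ge\nu\mid\nu>n)=1-\mathsf E^f[\Gamma_\sigma/\Gamma_n].$$

If $p_n=p$, stopping at time $n$ costs $\lambda(1-p)$. Using $\sigma$ instead saves

$$a_n(p,\sigma)=(1-p)\big(\lambda u_n(\sigma)-w_n(\sigma)\big)-p\,t_n(\sigma). \tag{2}$$

The *gain from continuing* is $Q_n(p)=\sup_{\sigma\in\mathcal S_n}a_n(p,\sigma)$, and $Q_n^+$ and $Q_n^-$ denote its positive and negative parts. The choice $\sigma=n+1$ gives the first inequality in

$$-p\le Q_n(p)\le\lambda(1-p). \tag{3}$$

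That choice also dominates every $\sigma$ with $\lambda u_n<w_n$. Hence $Q_n$ is nonincreasing in $p$. It is nondecreasing and 1-Lipschitz in $\lambda$.

**Lemma 3.1:** For every a.s. finite rule $\tau$,

$$\mathrm{Reg}_\lambda(\tau)=\mathsf E\,Q_\tau^+(p_\tau)+\mathsf E\sum_{n<\tau}Q_n^-(p_n). \tag{4}$$

If $0<\mathrm{PFA}(\tau)<1$, then

$$\mathrm{ADD}(\tau)-\mathrm{ADD}^*(\mathrm{PFA}(\tau))=\min_{\lambda\ge0}\mathrm{Reg}_\lambda(\tau). \tag{5}$$

*Proof:* See the appendix.

The two terms in (4) are the losses from stopping too early and from stopping too late. To estimate them, define the *index* $\gamma_n$ and the function $G_n$ by

$$\gamma_n=\sup_{\sigma\in\mathcal S_n}\frac{u_n(\sigma)}{t_n(\sigma)},\qquad G_n(\kappa)=\sup_{\sigma\in\mathcal S_n}\big(\kappa u_n(\sigma)-t_n(\sigma)\big)^+.$$

The index does not depend on $\alpha$ or $\lambda$. By truncation, both suprema are unchanged if unbounded rules with $t_n<\infty$ are admitted, with $\Gamma_\infty=0$. Since $u_n\le1\le t_n$, the function $G_n$ is nondecreasing and 1-Lipschitz, and

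$$(\kappa\gamma_n-1)^+\le G_n(\kappa)\le(\kappa-1/\gamma_n)^+. \tag{6}$$

**Lemma 3.2:** Let $R=p/(1-p)$.

(a) $\gamma_*\le\gamma_n\le1$.

(b) If $R>0$, then $Q_n(p)\le p\sup_\sigma\{\lambda u_n(\sigma)/R-t_n(\sigma)\}\le G_n(\lambda/R)$.

(c) If $\lambda\ge1$ and $R<\lambda\gamma_n-1-C(1+\log\lambda+H_n/\Gamma_n)$, then $Q_n(p)>0$.

*Proof:* See the appendix.

## IV. Detecting Changes With a Single Threshold

Our main result is nonasymptotic. It also allows the hazard rate to vary within a period.

**Theorem 4.1:** Suppose that $h_{n+T}=h_n$ for all $n$, as is the case for a geometric prior. Then every single-threshold rule $\tau$ of positive level satisfies

$$\mathrm{ADD}(\tau)\le\mathrm{ADD}^*(\mathrm{PFA}(\tau))+T-1.$$

Consequently, $\Delta(\alpha)\le T-1$ for every $\alpha\in(0,1)$.

*Proof:* See the appendix.

The bound depends on neither the densities nor the prior. The proof rests on one observation: from any slot, an observer can wait at most $T-1$ steps and then copy a rule designed for another slot.

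### A. Sharpness of the Bound

**Theorem 4.2:** For every $T\ge2$ and $\epsilon>0$, there are a geometric prior and Lebesgue densities $f_i,g_i$, with $\mathsf E^g(\log L_i)^2<\infty$ for all $i$, such that

$$\liminf_{\alpha\to0}\Delta(\alpha)\ge T-1-\epsilon.$$

*Proof:* See the appendix.

Thus, over all models of period $T$ with a geometric prior,

$$\sup_{\text{models}}\ \sup_{0<\alpha<1}\Delta(\alpha)=\sup_{\text{models}}\ \liminf_{\alpha\to0}\Delta(\alpha)=T-1.$$

In the construction, one slot carries nearly all the information and the slot before it carries nearly all the fluctuation. A single threshold is then almost always crossed just before the informative observation arrives.

### B. Example: Gaussian Mean Shifts

**Theorem 4.3:** Let the prior be geometric, and let $f_i=\mathcal N(0,1)$ and $g_i=\mathcal N(\theta_i,1)$ with every $\theta_i\ne0$. If $|\theta_1|=\dots=|\theta_T|$, then $\Delta(\alpha)=0$ for all $\alpha$. Otherwise, $\liminf_{\alpha\to0}\Delta(\alpha)>0$.

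*Proof:* See the appendix.

This covers the model $(\theta_1,\theta_2)=(2,1)$, for which the simulations in [6, Table III] show no gap under constant penalties. The gap conjectured in [6] therefore exists, but it is not confined to high probabilities of false alarm.

## V. Asymptotic Optimality Under General Priors

Let $\underline\gamma=\liminf_n\gamma_n$ and $\overline\gamma=\limsup_n\gamma_n$. We call the hazard rate *asymptotically periodic* if $h_{mT+\ell}$ converges as $m\to\infty$ for each $\ell$. This includes negative binomial, Poisson, discrete Weibull, and power-law priors.

### A. Optimality of the Periodic-Shiryaev Rule up to a Constant

**Theorem 5.1:** Suppose that $H_0<\infty$.

(i) The rule $\tau_{ps}\in\mathbf C_\alpha$ satisfies

$$\limsup_{\alpha\to0}\big[\mathrm{ADD}(\tau_{ps})-\mathrm{ADD}^*(\alpha)\big]\le\frac1{\underline\gamma}\le\frac{T}{1-B}.$$

(ii) $\limsup_{\alpha\to0}\Delta(\alpha)\le1/\underline\gamma-1/\overline\gamma$.

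(iii) If the hazard rate is asymptotically periodic, then $\limsup_{\alpha\to0}\Delta(\alpha)\le T-1$.

*Proof:* See the appendix.

Part (i) implies first-order optimality, because $\mathrm{ADD}^*(\alpha)\to\infty$. To see this, note that $\mathrm{PFA}(\tau)\ge\Gamma_N\mathsf P^f(\tau\le N)$ for each $N$, so rules in $\mathbf C_\alpha$ tend to infinity in probability. We do not claim that the constants in (i) and (ii) are sharp. The constant in (iii) is sharp by Theorem 4.2.

### B. Optimality up to a Vanishing Term

**Theorem 5.2:** Suppose that $H_0<\infty$, and let $c_n\in[\gamma_*,1]$ satisfy $c_n-\gamma_n\to0$. Let $\tau_\alpha$ be a $c$-rule with $\mathrm{PFA}(\tau_\alpha)=\alpha$. Then

$$\mathrm{ADD}(\tau_\alpha)=\mathrm{ADD}^*(\alpha)+o(1),\qquad\alpha\to0.$$

If the hazard rate is asymptotically periodic, then $\gamma_{mT+\ell}$ converges for each $\ell$, so $c$ can be taken to be $T$-periodic.

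*Proof:* See the appendix.

By Lemma 2.1, $\mathrm{ADD}^*(\alpha)=O(|\log\alpha|)$ when $H_0<\infty$. Dividing by $1-\mathrm{PFA}$ therefore changes the delays above by $o(1)$, and these asymptotic results also hold for the conditional delay $\mathsf E[\tau-\nu\mid\tau\ge\nu]$.

### C. The Entropy Condition

**Theorem 5.3:** There is an i.i.d. model with $\log L_1$ bounded under $\mathsf P^g$, and a prior with $n^{-1}\log\Gamma_n\to0$, such that $\Delta(\alpha)=\infty$ for all sufficiently small $\alpha$.

*Proof:* See the appendix.

Finite entropy is assumed for heavy-tailed priors in [4], [5]. It is not stated in Theorem 5.2 of the arXiv version of [6], and the example shows that some such condition is needed there.

## VI. Conclusion

Under a geometric prior, the worst-case price of a single threshold in an i.p.i.d. model of period $T$ is exactly $T-1$ samples. Making false alarms rare does not reduce this worst case. For every prior of finite entropy the price is asymptotically bounded, and thresholds proportional to the index $\gamma_n$ remove it.

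## Appendix

### Proof of Lemma 2.1

(a) We have $\mathsf E^gL_i^{-1/2}=\int\sqrt{f_ig_i}$. By Markov's inequality,

$$\mathsf P^g(L_{n+1}\cdots L_{n+jT}\le e^x)\le e^{x/2}B^j.$$

The mean in question is thus at most $T\sum_{j\ge0}\min\{1,e^{x/2}B^j\}\le C(1+x)$.

(b) By (1), $R_m\ge\pi_kL_k\cdots L_m$ for $m\ge k$. Part (a) gives

$$\mathsf E[(\tau-k)^+\mid\nu=k]\le C\big(1+\log A+\log(1/\pi_k)\big).$$

This proves finiteness and the bound on $\mathrm{ADD}$. Since $1+\log A\le A$, it also shows that the event $\{\nu>n\}$ contributes at most $C(A\Gamma_n+H_n)$ to the last expectation in the lemma.

On $\{\nu\le n<\tau\}$, we have $0<R_n\le A$ and $R_m\ge R_nL_{n+1}\cdots L_m$ for $m>n$. By (a), this event contributes at most

$$C\,\mathsf E\big[p_n\big(1+\log(A/R_n)\big);\,0<R_n\le A\big].$$

Now use $p_n=(1-p_n)R_n$, the inequality $r(1+\log(A/r))\le A$, and $\mathsf E(1-p_n)=\Gamma_n$. The contribution is at most $CA\Gamma_n$. ∎

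### Proof of Lemma 2.2

The map $A\mapsto\tau_A^+$ is a.s. finite, nondecreasing, and right-continuous, with left limits $\tau_A^-$. Hence $A\mapsto\mathrm{PFA}(\tau_A^+)$ is nonincreasing and right-continuous, with left limits $\mathrm{PFA}(\tau_A^-)$. Moreover,

$$0<\mathrm{PFA}(\tau_A^+)=\mathsf E(1-p_{\tau_A^+})\le\frac1{1+A\gamma_*}.$$

A coin toss at the appropriate level therefore attains every $\alpha\in(0,\mathrm{PFA}(\tau_0^+))$. For larger $\alpha$, note that $R_\nu>0$ a.s., so $\tau_0^+\le\nu$. The last claim follows from the positivity and monotonicity of $\mathrm{PFA}(\tau_A^+)$. ∎

### Proof of Lemma 3.1

For a finite rule, $J_\lambda(\tau)=\mathsf E[\sum_{n<\tau}p_n+\lambda(1-p_\tau)]$. Apply backward induction with horizon $N$, and let $N\to\infty$ by bounded convergence. The optimal costs-to-go decrease to

$$V_n(p)=\lambda(1-p)-Q_n^+(p),$$

and the cost of continuing satisfies

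$$p+\mathsf E[V_{n+1}(p_{n+1})\mid p_n=p]=\lambda(1-p)-Q_n(p)=V_n(p)+Q_n^-(p).$$

Since $J_\lambda(\tau'\wedge N)\to J_\lambda(\tau')$ for every rule $\tau'$, we have $V_0(0)=\inf J_\lambda$.

It follows that $V_n(p_n)+\sum_{j<n}(p_j-Q_j^-(p_j))$ is a martingale. Stop it at $\tau\wedge N$ and let $N\to\infty$. As $0\le V_n\le\lambda$, we obtain

$$\mathsf E\Big[\sum_{n<\tau}p_n+V_\tau(p_\tau)\Big]=V_0(0)+\mathsf E\sum_{n<\tau}Q_n^-(p_n).$$

Adding $\mathsf EQ_\tau^+(p_\tau)$ to both sides gives (4).

Let $\alpha=\mathrm{PFA}(\tau)$. For every $\lambda\ge0$, we have $\inf J_\lambda\le\mathrm{ADD}^*(\alpha)+\lambda\alpha$. Thus the left side of (5) is at most $\mathrm{Reg}_\lambda(\tau)$.

The function $\mathrm{ADD}^*$ is finite on $(0,1]$, since deterministic rules are available. It is nonincreasing, and it is convex by randomization. Let $-\lambda$ be the slope of a supporting line at $\alpha$. Then $J_\lambda(\tau')\ge\mathrm{ADD}^*(\alpha)+\lambda\alpha$ for all $\tau'$, which gives equality in (5). ∎

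### Proof of Lemma 3.2

(a) The upper bound follows from $u_n\le1\le t_n$. For the lower bound, let $M_0=1$ and $M_j=L_{n+1}\cdots L_{n+jT}$, and let $\eta$ be the first $j$ with $M_j>1$. Under $\mathsf P^f$, the conditional mean of $\sqrt{M_{j+1}}$ is $B\sqrt{M_j}$. Also, $\sqrt{M_j}\ge M_j$ on $\{\eta>j\}$. Hence

$$\mathsf P^f(\eta>N)\ge1-\mathsf E^f\sqrt{M_{\eta\wedge N}}=(1-B)\sum_{j<N}\mathsf E^f\big[\sqrt{M_j};\eta>j\big]\ge(1-B)\,\mathsf E^g[\eta\wedge N].$$

So $\mathsf P^f(\eta=\infty)\ge(1-B)\mathsf E^g\eta$. The rule $\sigma=n+T\eta$ has $u_n(\sigma)\ge\mathsf P^f(\eta=\infty)$ and $t_n(\sigma)=T\,\mathsf E^g\eta$. This proves $\gamma_n\ge\gamma_*$.

(b) Drop $w_n\ge0$ from (2).

(c) We may assume $H_n<\infty$. Let $\sigma_1$ be the single-threshold rule of level $\lambda$ for the problem started at time $n$, with the prior conditioned on $\nu>n$. Its false alarm probability is at most $1/\lambda$. The conditional prior has entropy at most $H_n/\Gamma_n$. By Lemma 2.1, the delay of $\sigma_1$ is at most

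$$W=C(1+\log\lambda+H_n/\Gamma_n).$$

For $\sigma_0\in\mathcal S_n$, the rule $\sigma=\sigma_0\wedge\sigma_1$ has $u_n(\sigma)\ge u_n(\sigma_0)-1/\lambda$, $t_n(\sigma)\le t_n(\sigma_0)$, and $w_n(\sigma)\le W$. Since $t_n(\sigma_0)\ge1$,

$$\frac{a_n(p,\sigma)}{1-p}\ge t_n(\sigma_0)\left(\lambda\frac{u_n(\sigma_0)}{t_n(\sigma_0)}-1-W-R\right).$$

This is positive when the ratio $u_n(\sigma_0)/t_n(\sigma_0)$ is close enough to $\gamma_n$. ∎

### Proof of Theorem 4.1

Let $A>0$ be the level, and put $p=A/(1+A)$. By periodicity, $Q_{n+T}=Q_n$. As a function of $\lambda$, the quantity $\min_nQ_n(p)$ is continuous, equals $-p$ at $\lambda=0$, and tends to infinity. Choose $\lambda$ so that

$$\min_nQ_n(p)=0.$$

We have $p_n\le p$ for $n<\tau$, and $p_\tau\ge p$. Since each $Q_n$ is nonincreasing, the second term in (4) vanishes and the first is at most $\max_nQ_n(p)$.

Fix $n$ with $Q_n(p)=0$. By (5), it suffices to prove that

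$$Q_{n+k}(p)\le k,\qquad 1\le k\le T-1. \tag{7}$$

Suppose that the posterior probability at time $n$ is $p$ and that the next $k$ observations are ignored. The probability of a change by time $n+j$ is then $q_j=1-(1-p)\Gamma_{n+j}/\Gamma_n$. Put

$$q=q_k,\qquad s=q_0+\dots+q_{k-1}.$$

Then $0<p\le q$ and $s\le kq$.

Waiting $k$ steps and then stopping saves $\lambda(q-p)-s$. Waiting $k$ steps and then using $\sigma\in\mathcal S_{n+k}$ saves $\lambda(q-p)-s+a_{n+k}(q,\sigma)$. Both rules belong to $\mathcal S_n$, and $Q_n(p)=0$. Therefore

$$\lambda(q-p)\le s,\qquad a_{n+k}(q,\sigma)\le s-\lambda(q-p). \tag{8}$$

Let $\beta=\lambda u_{n+k}(\sigma)-w_{n+k}(\sigma)$, so that $\beta\le\lambda$. Eliminating $t_{n+k}(\sigma)$ from (2) and then using both parts of (8), we get

$$\begin{aligned}
a_{n+k}(p,\sigma)&=\frac pq\,a_{n+k}(q,\sigma)+\frac{q-p}{q}\,\beta\\
&\le\frac{ps+(1-p)\lambda(q-p)}{q}\le\frac sq\le k.
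\end{aligned}$$

Taking the supremum over $\sigma$ proves (7). The bound on $\Delta(\alpha)$ follows from Lemma 2.2. ∎

### Proof of Theorem 4.2

*The model.* For small $\theta>0$, put $K=\theta^{3/2}$, $d=\theta^2$, and $\rho=1-e^{-d}$. Choose the densities as follows.

- For $n\equiv T-1$, let $f_n$ and $g_n$ be exponential with means $1$ and $1+\theta$. After the change, $\log L_n=\theta\mathcal E_n-\log(1+\theta)$, where $\mathcal E_n$ is standard exponential. Its mean is $k_\theta=\theta-\log(1+\theta)\le\theta^2/2$.
- For $n\equiv0$, let $f_n$ and $g_n$ be uniform on $[0,1]$ and $[0,e^{-K}]$. After the change, $\log L_n=K$.
- In all other slots, let $f_n=g_n$.

Take $\theta$ so small that $Td<K$ and $K+(T+1)d<\log(1+\theta)$. Define

$$\mu=d+\frac{K+k_\theta}{T},\qquad m_n=\sum_{j=1}^n\big(d+\mathsf E^g\log L_j-\mu\big),\qquad \bar m=K+d-\mu>0.$$

The sequence $m_n$ is periodic and nonpositive. It equals $0$ for $n\equiv0$ and $-\bar m$ for $n\equiv T-1$.

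*Two identities.* We split $X_n=\log R_n$ into a random walk and a convergent remainder, as is customary in nonlinear renewal theory [3], [5]. By (1), for $n>\nu$,

$$X_n=X_{n-1}+\xi_{n-1}+d+\log L_n,\qquad \xi_j=\log(1+\rho/R_j).$$

For $j\ge\nu$, we have $\xi_j\le(\rho/R_j)^{1/2}\le(L_\nu\cdots L_j)^{-1/2}$. Hence $\mathsf E\sum_{j\ge\nu}\xi_j<\infty$. The variable $X_\nu$ is integrable as well, because

$$\rho L_\nu\le R_\nu\le e^d(1+R_{\nu-1})L_\nu,\qquad \mathsf E^f\log(1+R_{k-1})\le\log\frac1{\Gamma_{k-1}}=(k-1)d.$$

Put $C_0=\mathsf E[X_\nu-m_\nu+\sum_{j\ge\nu}\xi_j]$. Consider any family of rules that have finite $\mathrm{ADD}$ and tend to infinity in probability. Wald's identity and dominated convergence give

$$\mu\,\mathrm{ADD}(\tau)=\mathsf E[X_\tau;\tau\ge\nu]-\mathsf E[m_\tau;\tau\ge\nu]-C_0+o(1). \tag{9}$$

If $R_\tau>0$ a.s., then also

$$\mathrm{PFA}(\tau)=\mathsf E[p_\tau/R_\tau]=\mathsf E[e^{-X_\tau};\tau\ge\nu]. \tag{10}$$

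*Single-threshold rules.* For each $\alpha$, let $\tau\in\mathbf C_\alpha$ be any single-threshold rule. Its level $A$ tends to infinity as $\alpha\to0$, so (9) applies. With $P=\mathrm{PFA}(\tau)\le\alpha$, Jensen's inequality in (10) gives

$$\mathsf E[X_\tau;\tau\ge\nu]\ge(1-P)\log\frac{1-P}{P}\ge|\log\alpha|-o(1).$$

Suppose that $\tau\ge\nu+T$ and $\tau\not\equiv T-1$. Let $n$ be the last time before $\tau$ with $n\equiv T-1$. Then $n>\nu$ and

$$A\le R_\tau\le(R_n+T\rho)e^{K+Td}.$$

For large $A$, this forces $Ae^{-2K}\le R_n\le A$.

Now fix $n\equiv T-1$, and condition on $\nu<n$ and on the past up to time $n-1$. Then $X_n$ is a constant plus $\theta\mathcal E_n$, so

$$\mathsf P(Ae^{-2K}\le R_n\le A\mid\cdot\,)\le(e^{2K/\theta}-1)\,\mathsf P(R_n>A\mid\cdot\,).$$

Multiply by the indicator of $\{\nu<n\le\tau\}$, take expectations, and sum over such $n$. The events $\{\tau\ge n,\,R_n>A\}$ are disjoint, and $\mathsf P(\tau<\nu+T)\to0$. Hence

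$$\mathsf P(\tau\not\equiv T-1)\le e^{2K/\theta}-1+o(1).$$

Substitution in (9) yields

$$\mu\,\mathrm{ADD}(\tau)\ge|\log\alpha|+\bar m\,(2-e^{2K/\theta})-C_0-o(1). \tag{11}$$

*A better rule.* Let $\tau'$ be the first $n\equiv0$ with $R_n\ge A'$. Its delay is finite by the bound used in Lemma 2.1.

Fix $n\equiv0$ with $n\geq T$, and consider the event $\{\nu<n\le\tau'\}$. On this event, $\tau'=n$ exactly when

$$R_{n-1}\ge A'':=A'e^{-K-d}-\rho.$$

Since $R_{n-T}<A'$, we also have $R_{n-1}=re^{\theta\mathcal E_{n-1}}$, where $r$ is determined by $Y_1,\dots,Y_{n-2}$ and

$$r\le\frac{(A'+T\rho)e^{Td}}{1+\theta}\le A''$$

for large $A'$. By the memoryless property, given $\tau'>\nu$,

$$X_{\tau'}=\log A'+\theta\mathcal E+O(1/A'),$$

where $\mathcal E$ is standard exponential and the error is uniform.

The event $\{\tau'=\nu\}$ has vanishing probability. On it, $X_{\tau'}=X_\nu\ge\log A'$, and $X_\nu$ is integrable. Therefore

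$$\mathsf E[X_{\tau'};\tau'\ge\nu]\le\log A'+\theta+o(1),\qquad \mathrm{PFA}(\tau')\le\frac{1+o(1)}{(1+\theta)A'}.$$

Choose $A'=e^d/((1+\theta)\alpha)$. Then $\tau'\in\mathbf C_\alpha$ for small $\alpha$. Since $m_{\tau'}=0$, (9) gives

$$\mu\,\mathrm{ADD}^*(\alpha)\le|\log\alpha|+k_\theta+d-C_0+o(1). \tag{12}$$

From (11) and (12),

$$\liminf_{\alpha\to0}\Delta(\alpha)\ge\frac{\bar m\,(2-e^{2K/\theta})-k_\theta-d}{\mu}.$$

As $\theta\to0$, we have $\mu\sim K/T$, $\bar m\sim K(T-1)/T$, $K/\theta\to0$, and $k_\theta+d=o(K)$. The right side tends to $T-1$. ∎

### Proof of Theorem 4.3

If the $|\theta_i|$ are equal, changes of sign make the model i.i.d., and Theorem 4.1 applies with $T=1$. Assume from now on that they are not all equal. The sequence $\gamma_n$ is $T$-periodic.

*Step 1: There are slots $i$ and $j$ with $\gamma_i>\gamma_j$.*

Let $v$ be the average of $\theta_1^2,\dots,\theta_T^2$. The sequence $s_n=\sum_{k\le n}(\theta_k^2-v)$ is periodic and nonconstant. Choose a minimizer $i$ with $s_{i+1}>s_i$, and choose a maximizer $j$. The cumulative signal-to-noise ratios $v_\ell(t)=\theta_{\ell+1}^2+\dots+\theta_{\ell+t}^2$ then satisfy

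$$v_i(t)\ge tv\ge v_j(t)\quad\text{for all }t,\qquad v_i(1)>v_j(1)>0.$$

Let $W$ be a Brownian motion with drift $0$ under $\mathsf P^f$ and drift $1$ under $\mathsf P^g$. Observing $Y_{\ell+1},Y_{\ell+2},\dots$ is equivalent to observing $W(v_\ell(1)),W(v_\ell(2)),\dots$. The bridges between these points do not depend on the drift, so they can be generated by randomization.

We may thus identify $\mathcal S_\ell$, with time counted from $\ell$, with the bounded randomized stopping times $\sigma\ge1$ of the filtration $\mathcal G_t^\ell$ generated by $\{W(x):x\le v_\ell(t)\}$. Since $\mathcal G_t^j\subset\mathcal G_t^i$, every $j$-rule is an $i$-rule. Define

$$\Phi(\sigma)=\mathsf E^f(1-\rho)^\sigma+\gamma_j\mathsf E^g\sigma=1-u(\sigma)+\gamma_jt(\sigma).$$

The infimum of $\Phi$ over $j$-rules is $1$, because $t(\sigma)$ stays bounded along a sequence with $u/t\to\gamma_j$. It suffices to find an $i$-rule with $\Phi<1$.

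Let $\Lambda_\ell=\exp\{W(v_\ell(1))-v_\ell(1)/2\}$ be the likelihood ratio on $\mathcal G_1^\ell$, and put

$$F_1=\{\Lambda_j\ge1/\gamma_j\},\qquad F_2=F_1\cap\{\Lambda_i\le\rho(1-\rho)/(2\gamma_j)\}.$$

Since $v_i(1)>v_j(1)$, we have $\mathsf P^g(F_2)>0$. Modify an arbitrary $j$-rule $\sigma$ in two steps.

First, make it stop at time $1$ on $F_1$. With $F=F_1\cap\{\sigma>1\}$, this changes $\Phi$ by at most $\mathsf P^f(F)-\gamma_j\mathsf P^g(F)\le0$.

Second, make it stop at time $2$ instead of time $1$ on $F_2$. The result is an $i$-rule, and $\Phi$ changes by

$$-\rho(1-\rho)\mathsf P^f(F_2)+\gamma_j\mathsf P^g(F_2)\le-\gamma_j\mathsf P^g(F_2).$$

This decrease does not depend on $\sigma$. Hence some $i$-rule has $\Phi<1$, and $\gamma_i>\gamma_j$.

*Step 2: The statistic visits a neighborhood of the threshold in every slot.*

Let $\tau$ be a single-threshold rule of level $A$. Put $b=\log A$ and $X_n=\log R_n$, and fix $\delta\in(0,1)$. We claim that there is $\eta>0$ such that, for all large $A$, every residue $\ell$, and every interval $I\subset[b-1,b+1]$ of length $\delta$,

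$$\mathsf P(X_n\in I\text{ for some }n\le\tau\text{ with }n\equiv\ell)\ge\eta. \tag{13}$$

Let $N$ be the first time at which $X_n\ge b-1$. Then $\mathsf P(N>\nu)\to1$. Given $\nu<n\le N$ and the past, $X_n-(b-1)$ is Gaussian with variance $\theta_n^2$, and its mean is bounded above uniformly in large $A$. A Gaussian conditioned to be nonnegative is stochastically increasing in its mean. Therefore

$$\mathsf P\big(\nu<N,\ X_N\in[b-1,b-\tfrac12]\big)$$

is bounded away from zero. On this event, $\tau>N$.

While $X_n\ge b-1$, the following increments are conditionally Gaussian, with bounded means and with variances among the $\theta_k^2>0$. With conditional probability bounded away from zero, the path stays in $[b-1,b-\frac12]$ until the next time $n\equiv\ell$ and then lands in $I$. This takes at most $T$ steps and proves (13).

*Step 3: The regret is bounded below for every $\lambda$.*

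By Step 1, we can fix $\delta\in(0,1)$ and $\sigma\in\mathcal S_i$ with $u_i(\sigma)\ge e^{4\delta}\gamma_jt_i(\sigma)$.

Suppose first that $\lambda\gamma_j\ge Ae^{-2\delta}$. If $n\equiv i$ and $X_n\in(b,b+\delta]$, then (2) gives

$$Q_n(p_n)\ge p_n\big[(e^\delta-1)t_i(\sigma)-w_i(\sigma)/A\big]\ge(e^\delta-1)/2$$

for large $A$. By (13), $\tau$ stops at such a point with probability at least $\eta$.

Suppose instead that $\lambda\gamma_j<Ae^{-2\delta}$. If $n\equiv j$ and $X_n\in[b-\delta,b)$, then Lemma 3.2(b) gives

$$Q_n(p_n)\le-p_n(1-e^{-\delta}).$$

By (13), $\tau$ continues at such a point with probability at least $\eta$.

In both cases, (4) gives $\mathrm{Reg}_\lambda(\tau)\ge\eta(1-e^{-\delta})/2$ for all large $A$, uniformly in $\lambda$. If $\tau\in\mathbf C_\alpha$, then $\mathrm{ADD}^*(\alpha)\le\mathrm{ADD}^*(\mathrm{PFA}(\tau))$. The theorem now follows from (5) and Lemma 2.2. ∎

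### Proof of Theorems 5.1 and 5.2

*Step 1: A general estimate.*

Let $c_n\in[\gamma_*,1]$ satisfy $\limsup_n(c_n-\gamma_n)\le0$. Let $\tau$ be a $c$-rule of level $A$. Fix $\epsilon>0$, and take $\lambda=(1+\epsilon)A$. We first show that

$$\mathsf E\sum_{n<\tau}Q_n^-(p_n)\to0\qquad\text{as }A\to\infty. \tag{14}$$

Choose $N$ such that $(1+\epsilon)\gamma_n\ge c_n+\epsilon\gamma_*/2$ for $n\ge N$. Put $\eta=\epsilon\gamma_*/(4C)$. Let $n_A$ be the first $n$ with $H_n>\eta A\Gamma_n$, or $\infty$ if there is none. Then $n_A\to\infty$. We split the sum into three ranges.

- For each $n<N$, we have $Q_n^-(p_n)\le1$ by (3). By Lemma 3.2(c), this term is nonzero with probability tending to zero.
- For $N\le n<n_A$ and large $A$,
$$\lambda\gamma_n-1-C\Big(1+\log\lambda+\frac{H_n}{\Gamma_n}\Big)\ge Ac_n+\frac{\epsilon\gamma_*}{4}A-1-C(1+\log\lambda)>Ac_n.$$
Since $R_n\le Ac_n$ for $n<\tau$, these terms vanish by Lemma 3.2(c).
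- If $n_A<\infty$, then (3) and Lemma 2.1(b) bound the remaining terms by
$$\sum_{n\ge n_A}\mathsf P(\nu\le n<\tau)=\mathsf E(\tau-\max\{\nu,n_A\})^+\le C(2/\eta+1)H_{n_A}.$$
This tends to zero because $H_0<\infty$.

This proves (14). Next, $R_\tau\ge Ac_\tau$, so Lemma 3.2(b) gives

$$Q_\tau^+(p_\tau)\le G_\tau(1/c_\tau)+\epsilon/\gamma_*.$$

The right side is bounded, and $\tau\to\infty$ in probability. Apply (4) and (5), and then let $\epsilon\to0$. We obtain

$$\limsup_{A\to\infty}\big[\mathrm{ADD}(\tau)-\mathrm{ADD}^*(\mathrm{PFA}(\tau))\big]\le\limsup_{n\to\infty}G_n(1/c_n). \tag{15}$$

*Step 2: Arbitrary priors of finite entropy.*

Combine (15) with (6) and Lemma 2.2. The case $c_n-\gamma_n\to0$ gives the first claim of Theorem 5.2. The case $c_n\equiv\underline\gamma$ gives Theorem 5.1(ii).

For Theorem 5.1(i), take $c_n\equiv\underline\gamma$ and $A=(1-\alpha)/(\alpha\underline\gamma)$, so that $\tau_A^+=\tau_{ps}$. By (3), the first term in (4) is at most $\lambda\,\mathrm{PFA}(\tau_{ps})$. With (14), this gives

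$$\mathrm{ADD}(\tau_{ps})\le\inf J_\lambda+o(1)\le\mathrm{ADD}^*(\alpha)+\lambda\alpha+o(1).$$

Since $\lambda\alpha\le(1+\epsilon)/\underline\gamma$ and $\epsilon$ is arbitrary, part (i) follows.

*Step 3: Asymptotically periodic hazard rates.*

Fix $\kappa>0$. We show that $G_n(\kappa)$ converges along each residue class.

Let $m\equiv n$, and let $\sigma\in\mathcal S_n$ satisfy $\kappa u_n(\sigma)>t_n(\sigma)$, so that $t_n(\sigma)<\kappa$. Fix $\epsilon\in(0,1)$ and $N\ge1$. Define $\sigma'$ by running the same rule from time $m$ for at most $N$ steps. If it has not stopped by then, continue until the likelihood ratio of the later observations exceeds $1/\epsilon$.

Under $\mathsf P^g$, the second stage is entered with probability at most $\kappa/N$. Under $\mathsf P^f$, it terminates with probability at most $\epsilon$, by the maximal inequality for nonnegative martingales. Using Lemma 2.1(a), we get

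$$t_m(\sigma')\le t_n(\sigma)+\frac{\kappa C(1+\log(1/\epsilon))}{N},$$

$$u_m(\sigma')\ge u_n(\sigma)-\epsilon-\max_{k\le N}\left|\frac{\Gamma_{m+k}}{\Gamma_m}-\frac{\Gamma_{n+k}}{\Gamma_n}\right|.$$

The maximum tends to zero as $m,n\to\infty$ with $m\equiv n$. Hence

$$\limsup_{m,n\to\infty,\ m\equiv n}\big[G_n(\kappa)-G_m(\kappa)\big]\le\kappa\epsilon+\frac{\kappa C(1+\log(1/\epsilon))}{N}.$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves the convergence.

Suppose that $\gamma_n$ had two limit points along one residue class. Taking $1/\kappa$ strictly between them, (6) would contradict the convergence just proved. This completes the proof of Theorem 5.2.

Finally, take $\kappa=1/\underline\gamma$. By (6), $G_n(\kappa)\to0$ along at least one residue class. A rule $\sigma\in\mathcal S_{n+k}$ also belongs to $\mathcal S_n$, and

$$t_n(\sigma)=t_{n+k}(\sigma)+k,\qquad u_n(\sigma)\ge u_{n+k}(\sigma).$$

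Thus $G_{n+k}(\kappa)\le G_n(\kappa)+k$, and so $\limsup_nG_n(\kappa)\le T-1$. Theorem 5.1(iii) follows from (15) and Lemma 2.2. ∎

### Proof of Theorem 5.3

Let $f$ and $g$ be uniform on $[0,1]$ and $[0,\frac12]$. Then $L_n=2$ under $\mathsf P^g$. Under $\mathsf P^f$, $L_n$ equals $0$ or $2$ with equal probability.

Split the positive integers into consecutive blocks of lengths $N_j=2^{8^j}$, $j\ge1$, and put $\pi_k=2^{-j}/N_j$ on block $j$. Then $\Gamma_n\ge2^{-j}$ on block $j$, so $n^{-1}\log\Gamma_n\to0$.

Let $\tau$ be a single-threshold rule of level at least $2$, and put $F_k=\{\tau\ge k,\ R_{k-1}=0\}$. Suppose that the statistic is zero just before block $j$. Under $\mathsf P^f$, $\Gamma_nR_n$ is then a nonnegative submartingale with mean at most $2^{-j}$ throughout the block. By Doob's inequality, $R_n$ reaches $2$ within the block with probability at most $\frac12$.

Each observation resets $R_n$ to zero with probability $\frac12$, independently of the past. Induction over the blocks therefore gives $\mathsf P^f(F_k)\ge4^{-j}$ for every $k$ in block $j$.

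On $F_k$, formula (1) gives $R_{k+s}\le2^{s+3}/N_j$ for $0\le s\le8^j$. Hence $\tau-k\ge8^j-2$ on $F_k$. As $F_k$ depends only on the observations before time $k$,

$$\mathrm{ADD}(\tau)\ge\sum_{j\ge1}2^{-j}4^{-j}(8^j-2)=\infty.$$

By Lemma 2.2, this applies to every single-threshold rule in $\mathbf C_\alpha$ once $\alpha$ is small. On the other hand, stopping at a fixed time $N$ with $\Gamma_N\le\alpha$ shows that $\mathrm{ADD}^*(\alpha)\le N<\infty$. ∎

## References

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

[2] B. Yakir, "Optimal detection of a change in distribution when the observations form a Markov chain with a finite state space," in *Change-Point Problems*, IMS Lecture Notes Monogr. Ser., vol. 23, 1994.

[3] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, pp. 458–497, 2005.

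[4] A. G. Tartakovsky, "On asymptotic optimality in sequential changepoint detection: Non-iid case," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1510.03827.

[5] C.-D. Fuh and A. G. Tartakovsky, "Asymptotic Bayesian theory of quickest change detection for hidden Markov models," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1607.00624.

[6] T. Banerjee, P. Gurram, and G. Whipps, "A Bayesian theory of change detection in statistically periodic random processes," arXiv:1904.03530, 2019.

[7] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[8] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. Ser. B*, vol. 41, pp. 148–177, 1979.

[9] S. Christensen and T. Sohr, "General optimal stopping with linear costs," arXiv:2001.09470, 2020.

[10] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, pp. 1–21, 1977.
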